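# The Approximation Threshold of Link Insertion for Structural Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uncontrollable network can often be repaired by inserting links from a prescribed candidate set. Zhang and Zhou showed that finding the cheapest insertion that gives structural controllability is NP-hard, and they gave a 2-approximation. This paper proves the following.

i) For every $\varepsilon>0$, approximation within $2-\varepsilon$ is NP-hard, so the factor 2 is optimal unless P = NP. This holds with identical candidate costs, a single fixed input link and a generic rank deficiency of one.

ii) For every $\gamma\in(0,1)$, even the ratio $2-(\log n)^{-1+\gamma}$ on $n$ states is unattainable unless NP has quasi-polynomial time algorithms.

iii) If the network starts with no links and all costs are identical, there is a $3/2$-approximation, and approximation within $9/8-\varepsilon$ is NP-hard. If also every candidate cycle other than a self-loop has length at least $g$, the ratio improves to $1+1/g$. Unless P = NP, the term $1/g$ is asymptotically optimal as $g\to\infty$.

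## I. Introduction

Large networked systems are often designed before their link weights are known. Structural controllability [2] suits this situation because it depends only on which links are present. It also makes some design tasks easier. Finding the fewest states to actuate is NP-hard for a numerical system [3], but takes polynomial time for a structured one [4].

A designer may instead have to keep the given actuators and add links from a list of admissible ones. Two questions then arise: 1) how close to the cheapest controllable extension can an efficient algorithm come? 2) does the answer change when the whole network is built from links of equal cost?

Zhang and Zhou [1] studied this link insertion problem. Their Theorem 1 shows that it is NP-hard with identical link costs, by a reduction from Hamiltonian path. Their Theorem 2 obtains the ratio 2 by combining an arborescence with a matching. Moothedath, Chaporkar and Joshi [5] proved NP-hardness and the ratio 2 for interconnecting subsystems with prescribed neighbors. Dey, Balachandran and Chatterjee [6] obtained the ratio 2 for selecting input links. The reduction in [1] separates optimal values that differ by one link. To our knowledge, the best achievable ratio has remained undetermined, and an approximation scheme has not been excluded.

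This paper gives three results. The main one, Theorem 1, answers the first question: unless P = NP, no constant ratio below 2 is achievable. It applies with a single fixed input link, and a variant applies when only input links may be inserted. Theorems 2 and 3 address the second question, which is the setting of the reduction in [1]. There the best ratio lies between $9/8$ and $3/2$, unless P = NP. Under the same assumption, it is $1+(1-o(1))/g$ when the candidate digraph has no cycle of length $2,\dots,g-1$. We do not close the gap between $9/8$ and $3/2$.

The proof of Theorem 1 uses paths that collect labels in an acyclic digraph. Couëtoux, Nakache and Vaxès [7] proved hardness for maximizing the number of collected labels by a self-reduction. Chekuri *et al.* [8] recently related submodular maximization over bipartite perfect matchings to such path problems and obtained nearly logarithmic hardness. Hardness of coverage alone is not enough for the factor 2, since the length of every path must also equal the number of labels. We therefore prove the required form in full. Its partition gadget follows Lund and Yannakakis [9]. The recursive composition, and its analysis as a critical branching process, follow ideas of Halperin and Krauthgamer [10].

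Section II fixes the notation and states the problems. Section III treats link insertion in general, and Section IV treats identical costs on an empty network. Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Concepts in Graph Theory

An arc $(v,w)$ has tail $v$ and head $w$. A self-loop counts as a cycle of length one.

A *labeled network* $\mathcal N$ is an acyclic digraph with a source $s$, a sink $t\ne s$ and a surjective map $\lambda$ from its arcs to a label set $\Lambda$. Parallel arcs are allowed. An $s$-$t$ path is called a *route*, and every vertex and arc is required to lie on a route.

The network is *exact* if every route has exactly $|\Lambda|$ arcs. Its *frequency* is the largest number of arcs that share a label. Its *value* $\mathrm{val}(\mathcal N)$ is the largest fraction of $\Lambda$ that appears on one route.

### B. Structural Controllability

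Consider the system
$$x(k+1)=Ax(k)+Bu(k)$$
with $n$ states and $q$ inputs, and let $\bar A,\bar B$ be the sparsity patterns of $A,B$. The system digraph has a *state link* $(x_i,x_j)$ when $\bar A_{ji}\neq0$ and an *input link* $(u_i,x_j)$ when $\bar B_{ji}\ne0$. The pair $(\bar A,\bar B)$ is *structurally controllable* if some numerical pair with these patterns is controllable. A state is *input-reachable* if a path leads to it from an input.

A *cover* is a set $M$ of links such that every state is the head of exactly one link of $M$ and every vertex is the tail of at most one. A cover has $n$ links. It splits into vertex-disjoint cycles and *stems*, which are paths starting at inputs. We write $\mathrm{cyc}(M)$ for its number of cycles.

The generic rank $\mathrm{grank}[\bar A,\bar B]$ is the largest number of links with distinct heads and distinct tails. It equals $n$ exactly when a cover exists.

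**Lemma 1** ([2], [11]). *A pair $(\bar A,\bar B)$ is structurally controllable if and only if its digraph contains a cover and every state is input-reachable.*

### C. Problem Statements

**Problem 1** (Minimum cost link insertion). Given $(\bar A,\bar B)$ and a set of candidate links with nonnegative costs, find a cheapest set of candidates whose insertion makes the system structurally controllable.

**Problem 2** (Sparsest controllable subnetwork). Solve Problem 1 when $\bar A=0$, $\bar B=0$ and every candidate costs 1.

The links of $(\bar A,\bar B)$ are called *existing*. We consider only feasible instances, and $\mathrm{OPT}$ denotes the optimal cost. Quasi-polynomial time means time $2^{(\log \nu)^{O(1)}}$ on inputs of size $\nu$. All algorithms are deterministic.

## III. Minimum Cost Link Insertion Problem

**Theorem 1.** *Restrict Problem 1 to instances with one input and one existing input link, in which all candidates are state links of cost 1 and $\mathrm{grank}[\bar A,\bar B]=n-1$.*

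*i) For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $\mathrm{OPT}$ within the factor $2-\varepsilon$.*

*ii) For every $\gamma\in(0,1)$, no quasi-polynomial time algorithm achieves the ratio $2-(\log n)^{-1+\gamma}$, unless every problem in NP can be solved in quasi-polynomial time.*

The proof needs two lemmas. The first is the standard hardness of label cover.

**Definition 1** (Label cover). An instance consists of left variables, right variables, an alphabet $\Sigma$ and a set $\Gamma$ of constraints. A constraint $\rho$ joins a left variable $\xi$ to a right variable $\xi'$ and carries a map $\pi_\rho:\Sigma\to\Sigma$. An assignment $\psi$ of values in $\Sigma$ satisfies $\rho$ if $\pi_\rho(\psi(\xi))=\psi(\xi')$. Every variable belongs to some constraint.

**Lemma 2** (PCP theorem and parallel repetition [12], [13]). *Given $\eta\in(0,1/2]$ and a 3-CNF formula of size $\nu\ge2$, one can construct in time $\nu^{O(\log(1/\eta))}$ a label cover instance with $|\Sigma|\le(1/\eta)^{O(1)}$ and the following properties. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise, every assignment satisfies at most a fraction $\eta$ of them.*

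**Lemma 3.** *Given an integer $h\ge2$ and a 3-CNF formula of size $\nu\ge 2$, one can construct in time $\nu^{O(h\log h)}$ an exact labeled network $\mathcal N$ of frequency at most $h^{O(h)}$. If the formula is satisfiable, then $\mathrm{val}(\mathcal N)=1$. Otherwise,*
$$\mathrm{val}(\mathcal N)\le \frac{9\ln(2h)}{h}.$$

**Proof:** Apply Lemma 2 with $\eta=1/(2h)$. Put $d=\lceil\log_2|\Sigma|\rceil+1$, and identify $\Sigma$ with a set of vectors in $\mathbb F_2^d$ whose first coordinate is 1. For $b\in\Sigma$, let $\chi_b(z)=(-1)^{\langle b,z\rangle}$. Under a uniform $z\in\mathbb F_2^d$, these functions have mean zero and are orthonormal. Flipping the first coordinate of $z$ negates all of them.

*Step 1: the base network.* The network $\mathcal N_1$ has label set $\Lambda_1=\Gamma\times\mathbb F_2^d$. It is a series connection of blocks, one for each variable. A block consists of $|\Sigma|$ parallel paths, one for each value $a\in\Sigma$.

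- For a left variable, the path of $a$ has one arc labeled $(\rho,z)$ for each constraint $\rho$ at that variable and each $z$ with $\chi_{\pi_\rho(a)}(z)=1$.
- For a right variable, the path of $a$ has one arc labeled $(\rho,z)$ for each constraint $\rho$ at that variable and each $z$ with $\chi_a(z)=-1$.

Routes correspond to assignments. Let $\rho$ join $\xi$ to $\xi'$. On the route of $\psi$, the number of arcs labeled $(\rho,z)$ is
$$1+\tfrac12\big(\chi_{\pi_\rho(\psi(\xi))}(z)-\chi_{\psi(\xi')}(z)\big). \tag{1}$$
This has mean 1 over $z$, so every route has $|\Lambda_1|$ arcs. It equals 1 whenever $\psi$ satisfies $\rho$. Hence every label occurs in $\mathcal N_1$, and an assignment satisfying all constraints collects every label. The frequency is at most $2|\Sigma|$.

*Step 2: several routes at once.* Suppose the formula is unsatisfiable. Take $m$ routes of $\mathcal N_1$, possibly with repetitions, and let $\psi_1,\dots,\psi_m$ be their assignments. For a constraint $\rho$ joining $\xi$ to $\xi'$, define
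$$\alpha_{\rho,b}=|\{i:\pi_\rho(\psi_i(\xi))=b\}|,\qquad \beta_{\rho,b}=|\{i:\psi_i(\xi')=b\}|.$$
By (1), a uniformly random label $(\rho,z)$ occurs on these routes $m+Z$ times in total, where
$$Z=\tfrac12\sum_{b\in\Sigma}(\alpha_{\rho,b}-\beta_{\rho,b})\chi_b(z).$$
The distribution of $Z$ is symmetric about zero, and $|Z|\le m$.

For each pair $(i,i')$, take the left values from $\psi_i$ and the right values from $\psi_{i'}$. The resulting assignment satisfies at most a fraction $\eta$ of the constraints. Summing over the pairs gives
$$\mathbb E_\rho\sum_b\alpha_{\rho,b}\beta_{\rho,b}\le \eta m^2.$$
The counts are integers, so $\sum_b\alpha_{\rho,b}^2\ge m$ and $\sum_b\beta_{\rho,b}^2\ge m$. For $m\le h$, orthonormality therefore yields
$$\mathbb E Z^2=\tfrac14\,\mathbb E_\rho\sum_b(\alpha_{\rho,b}-\beta_{\rho,b})^2\ \ge\ \frac{m-\eta m^2}{2}\ \ge\ \frac m4. \tag{2}$$

*Step 3: recursion.* Let $\mathcal N_0$ be a single arc labeled by the empty word. To obtain $\mathcal N_{j+1}$, replace each arc $e$ of $\mathcal N_j$ by a fresh copy of $\mathcal N_1$ running from the tail of $e$ to its head. Prefix every label in that copy by $\lambda(e)$. Set $\mathcal N=\mathcal N_h$.

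The label set of $\mathcal N$ is $\Lambda_1^h$, and every route has $|\Lambda_1|^h$ arcs. Thus $\mathcal N$ is exact. Its frequency is at most $(2|\Sigma|)^h=h^{O(h)}$, and it has $(|\Sigma||\Lambda_1|)^h=\nu^{O(h\log h)}$ arcs. If the formula is satisfiable, following a satisfying assignment in every visited copy collects all labels.

*Step 4: the value in the unsatisfiable case.* Fix a route $P_h$ of $\mathcal N_h$. Undoing the replacements gives a route $P_j$ of $\mathcal N_j$ for each $j<h$. Draw $\ell_1,\dots,\ell_h$ independently and uniformly from $\Lambda_1$. Let $Y_j$ be the number of arcs of $P_j$ labeled $\ell_1\cdots\ell_j$. Then $Y_0=1$, and the fraction of labels on $P_h$ equals $\Pr[Y_h>0]$.

Condition on $\ell_1,\dots,\ell_j$, and write $m=Y_j$. The route $P_{j+1}$ crosses exactly $m$ copies of $\mathcal N_1$ with this prefix. These crossings are $m$ routes of $\mathcal N_1$, and they do not depend on $\ell_{j+1}$. Hence $Y_{j+1}=m+Z$, with $Z$ as in Step 2. In particular, $(Y_j)$ is a martingale and $0\le Y_{j+1}\le2Y_j$.

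Let $\tau$ be the first index $j$ at which $Y_j=0$, $Y_j\ge h$ or $j=h$. Then $Y_\tau\le2h$ and $\mathbb EY_\tau=1$.

Put $f(y)=y\ln y$, with $f(0)=0$. For $m>0$ and $|\theta|\le m$,
$$\tfrac12\big(f(m+\theta)+f(m-\theta)\big)-f(m)\ \ge\ \frac{\theta^2}{2m}. \tag{3}$$
Indeed, the left side and its first derivative vanish at $\theta=0$. Its second derivative is $m/(m^2-\theta^2)\ge1/m$ for $|\theta|<m$, and continuity covers $|\theta|=m$.

By (2), (3) and the symmetry of $Z$, the conditional expectation of $f(Y_{j+1})-f(Y_j)$ is at least $1/8$ whenever $j<\tau$. Since $f(Y_0)=0$,
$$\frac{\mathbb E\tau}{8}\le\mathbb Ef(Y_\tau)\le\ln(2h)\,\mathbb EY_\tau=\ln(2h).$$
If $Y_h>0$, then $Y_\tau>0$, so either $Y_\tau\ge h$ or $\tau=h$. Markov's inequality now gives
$$\Pr[Y_h>0]\le\frac{1+8\ln(2h)}{h}\le\frac{9\ln(2h)}{h}.\qquad\blacksquare$$

We now turn such a network into a system. A cover will have to buy the links of a route, and reachability will require a link of every label.

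**Proof of Theorem 1:** Let $\mathcal N$ be an exact labeled network, and put $K=|\Lambda|$. The system has one input $u$. Its states are the vertices of $\mathcal N$, a state $y_e$ for each arc $e$, and two states $r_\ell,r'_\ell$ for each label $\ell$. The existing links are:

- the input link $(u,s)$;
- a self-loop at each vertex of $\mathcal N$ other than $s$ and $t$;
- for each arc $e=(v,w)$ with label $\ell$, the links $(y_e,y_e)$, $(y_e,w)$, $(y_e,r_\ell)$ and $(r_\ell,y_e)$;
- for each label $\ell$, the links $(r_\ell,r'_\ell)$ and $(r'_\ell,r_\ell)$.

For each arc $e=(v,w)$, there is one candidate $(v,y_e)$ of cost 1. These are the only candidates.

*Feasibility.* Every route $P$ gives a cover. Its stem starts with $(u,s)$ and follows $P$, passing through $y_e$ for each $e\in P$. The pairs $r_\ell,r'_\ell$ use their 2-cycles, and the remaining states use their self-loops. If all candidates are inserted, every state is input-reachable, because every arc lies on a route and every label occurs. So the instance is feasible.

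*Upper bound.* Suppose a route $P$ contains every label, and insert its $K$ candidates. The cover above is then present. Its stem reaches every $r_\ell$ through an existing link. From there every $r'_\ell$ and every $y_e$ is reached, and hence so is every vertex of $\mathcal N$. By Lemma 1,
$$\mathrm{val}(\mathcal N)=1\ \Longrightarrow\ \mathrm{OPT}\le K. \tag{4}$$

*Lower bound.* Let $F$ be a feasible set of candidates, and let $M$ be a cover of the resulting system. The only link into $r'_\ell$ comes from $r_\ell$, so that link belongs to $M$. Consequently, no link $(r_\ell,y_e)$ belongs to $M$.

Trace $M$ backwards from $t$. The link of $M$ entering $t$ is $(y_e,t)$ for some arc $e=(v,t)$. The self-loop at $y_e$ is then not in $M$, so the candidate $(v,y_e)$ is. If $v\ne s$, the self-loop at $v$ is not in $M$ either, so $M$ enters $v$ from some $y_{e'}$. We repeat the argument with $e'$. As $\mathcal N$ is acyclic, the process ends at $s$. Thus $F$ contains all $K$ candidates of some route $P$.

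For a label $\ell$, consider the set
$$W_\ell=\{r_\ell,r'_\ell\}\cup\{y_e:\lambda(e)=\ell\}.$$
No existing link enters $W_\ell$ from outside. Input-reachability therefore forces $F$ to contain the candidate of an arc labeled $\ell$. Each label absent from $P$ requires a separate additional candidate, and so
$$\mathrm{OPT}\ \ge\ \big(2-\mathrm{val}(\mathcal N)\big)K. \tag{5}$$

*Rank.* The tracing argument shows that the existing links contain no cover. On the other hand, $(u,s)$, the self-loops and the 2-cycles on $r_\ell,r'_\ell$ match every state except $t$. Hence $\mathrm{grank}[\bar A,\bar B]=n-1$.

*Choice of parameters.* Take $\mathcal N$ from Lemma 3. By (4) and (5), any approximation ratio smaller than $2-9\ln(2h)/h$ decides whether the formula is satisfiable.

For i), fix $h$ with $9\ln(2h)/h<\varepsilon$. The reduction then runs in polynomial time.

For ii), take $h=\lceil(\log\nu)^{1/\gamma}\rceil$. The reduction runs in quasi-polynomial time, and
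$$\log n=O(h\log h\,\log\nu)=O(h^{1+\gamma}\log h).$$
It follows that
$$(\log n)^{-1+\gamma}=\Omega\!\left(\frac{h^{\gamma^2}}{h\log h}\right),$$
which exceeds $9\ln(2h)/h$ for all large $\nu$. An algorithm as in ii) would thus decide 3-SAT in quasi-polynomial time. $\blacksquare$

The same bounds hold when the state links are fixed, if several inputs are allowed.

**Corollary 1.** *Statements i) and ii) also hold for the instances of Problem 1 with arbitrarily many inputs in which all candidates are input links of cost 1.*

**Proof:** In the construction above, delete $u$ and the state $s$. Add an input $u_v$ for each vertex $v\ne t$ of $\mathcal N$. For $v\ne s,t$, replace the self-loop at $v$ by the existing link $(u_v,v)$. Replace each candidate $(v,y_e)$ by $(u_v,y_e)$.

A route $P$ still gives a cover. It uses the stems $u_v\to y_e\to w$ for the arcs $e=(v,w)$ of $P$, the links $(u_v,v)$ for the vertices off $P$, and the same cycles as before on the other states. Feasibility and (4) follow as before.

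In the backward tracing, $(u_v,y_e)\in M$ now excludes $(u_v,v)$ from $M$, which has the same effect as excluding the self-loop. Still no existing link enters $W_\ell$. Hence (5) holds, and the parameters are chosen in the same way. $\blacksquare$

**Remark 1.** Theorem 2 of [1] achieves the ratio 2 for arbitrary nonnegative costs. Together with Theorem 1, this shows that 2 is the best constant ratio for Problem 1 unless P = NP. The rank deficiency in Theorem 1 is also as small as possible. If $\mathrm{grank}[\bar A,\bar B]=n$, only reachability has to be repaired, and a minimum cost arborescence solves the problem exactly.

## IV. Sparsest Controllable Subnetwork Problem

The preceding reduction uses many existing links, which are free. In Problem 2 every link must be paid for, and the optimum has a simple form. The next lemma is a link count for Lin's cacti [2].

**Lemma 4.** *For Problem 2, $\mathrm{OPT}=n+\min_M\mathrm{cyc}(M)$, where $M$ ranges over the covers in the candidate digraph. Moreover, any such cover $M$ extends to a feasible solution with at most $n+\mathrm{cyc}(M)$ links.*

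**Proof:** A feasible solution contains a cover $M$. Each cycle of $M$ must be entered from outside by a link that is not in $M$. These links have distinct heads, so the solution has at least $n+\mathrm{cyc}(M)$ links.

Conversely, start from a cover $M$. The states that are not yet input-reachable always form a union of cycles of $M$. While this set is nonempty, feasibility provides a candidate entering it from outside. Inserting that candidate makes at least one more cycle reachable. $\blacksquare$

This suggests the following algorithm, in the spirit of the cycle cover method for the asymmetric traveling salesman problem [14].

**Algorithm 1: Approximation algorithm for Problem 2**

1. Give self-loops weight 1 and all other candidates weight 0. Compute a cover $M$ of minimum weight by bipartite matching.
2. While some state is not input-reachable, insert a candidate leading to such a state from an input or an input-reachable state.
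3. Return $M$ together with the inserted links.

**Theorem 2.** *Let $g\ge2$, and suppose every cycle of the candidate digraph other than a self-loop has length at least $g$. Then Algorithm 1 approximates Problem 2 within $1+1/g$ in time $O((n+q)^3)$. In particular, its ratio is at most $3/2$ on every instance of Problem 2.*

**Proof:** Let $L$ be the number of self-loops in $M$. Every cover has at least $L$ self-loops, so $\mathrm{OPT}\ge n+L$ by Lemma 4. The other cycles of $M$ are disjoint and have at least $g$ vertices each. The output therefore has at most
$$n+L+\frac{n-L}{g}\le\Big(1+\frac1g\Big)\mathrm{OPT}$$
links. The matching computation dominates the running time. $\blacksquare$

By contrast, the example in Fig. 2 of [1] shows that the algorithm of that paper can approach the ratio 2 with unit costs. The next theorem limits further improvement.

**Theorem 3.** *Let $\varepsilon\in(0,1/8)$, and restrict Problem 2 to instances with one input and one candidate input link.*

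*i) It is NP-hard to approximate $\mathrm{OPT}$ within $9/8-\varepsilon$.*

*ii) There is a $g_0$, depending on $\varepsilon$, with the following property. For every fixed $g\ge g_0$, it is NP-hard to approximate $\mathrm{OPT}$ within $1+(1-\varepsilon)/g$ on instances whose candidate digraph has no cycle of length $2,\dots,g-1$.*

Both parts follow from one construction, which converts labels into short cycles.

**Definition 2** (Neutral labels). Give each arc $e$ of a labeled network $\mathcal N$ a sign $\sigma(e)\in\{1,-1\}$. A label is *neutral* for a route if the signs of the route's arcs with that label sum to zero. In particular, a label absent from the route is neutral. Let $\zeta(\mathcal N)$ be the minimum, over all routes, of the fraction of neutral labels.

**Lemma 5.** *Let $\mathcal N$ be a signed labeled network of frequency at most $g$, where $g\ge3$, and let $\delta\in(0,1)$. In time polynomial in the size of $\mathcal N$, $g$ and $1/\delta$, one can construct an instance of Problem 2 with one input and one candidate input link such that*
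$$\left|\frac{\mathrm{OPT}}{n}-1-\frac{\zeta(\mathcal N)}{g}\right|\le\delta. \tag{6}$$
*If all signs are $+1$, its candidate digraph has no cycle of length $2,\dots,g-1$.*

**Proof:** Let $\mathcal N$ have $\mu$ vertices and $K$ labels, and put $p=\lceil(\mu+2g)/\delta\rceil$. The states are the vertices of $\mathcal N$ and, for each label $\ell$, a block of states
$$x(\ell,i,j),\qquad i\in\mathbb Z_g,\quad 1\le j\le p.$$
We call $i$ the *column* and $j$ the *height*. Thus $n=gpK+\mu$. Assign distinct columns to the arcs that share a label. The candidates are:

- the input link $(u,s)$, and a self-loop at each vertex of $\mathcal N$ other than $s$ and $t$;
- all *level links* $x(\ell,i,j)\to x(\ell,i+1,j)$;
- for each arc $e=(v,w)$ with label $\ell$ and column $i$, the $p+1$ *slanted links* $x(\ell,i,j)\to x(\ell,i+1,j+\sigma(e))$ in which at least one of the two heights lies in $\{1,\dots,p\}$. A tail whose height is out of range is read as $v$, and a head whose height is out of range is read as $w$.

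From $v$, the level links and the slanted links of $e$ reach the whole block of $\lambda(e)$ and then $w$. Hence every state is input-reachable in the candidate digraph.

*Covers correspond to routes.* There are $n+1$ vertices, and $t$ has no outgoing link. So in a cover, every vertex other than $t$ is the tail of exactly one link.

Fix a label $\ell$ and a column $i$. If no arc is assigned to this pair, the cover must use its $p$ level links. Otherwise, let $e$ be the assigned arc. In the bipartite graph of tails and heads, the $p+1$ slanted links of $e$ and these $p$ level links alternate along one path. The inner vertices of that path meet no other link, and each must be matched exactly once. The cover therefore uses either all these level links and none of these slanted links, or the reverse. In the second case, call $e$ *active*.

Exactly one active arc leaves $s$, and exactly one enters $t$. Every other vertex of $\mathcal N$ either uses its self-loop and meets no active arc, or has exactly one entering and one leaving active arc. Since $\mathcal N$ is acyclic, the active arcs form a route. Conversely, every route defines a cover in this way. In particular, the instance is feasible.

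*Counting cycles.* Consider the cover of a route $P$ with $k$ neutral labels. At most $\mu$ of its cycles meet a vertex of $\mathcal N$. Each other cycle lies inside one block.

In the block of $\ell$, one turn through the $g$ columns changes the height by
$$\sum_{e\in P,\ \lambda(e)=\ell}\sigma(e),$$
as long as the turn stays in the block. So the block contains no cycle of the cover unless $\ell$ is neutral. If $\ell$ is neutral, the block contains at most $p$ cycles, since each meets column 0. It contains at least $p-2g$ cycles, since a turn from $x(\ell,0,j)$ with $g<j\le p-g$ stays in the block and returns to its start. Thus
$$(p-2g)k\le\mathrm{cyc}(M)\le pk+\mu.$$

Write $\zeta=\zeta(\mathcal N)$. Minimize over routes and apply Lemma 4. Since $1-\mu/p\le gpK/n\le1$, we obtain
$$\frac\zeta g\Big(1-\frac{2g}p\Big)\Big(1-\frac\mu p\Big)\ \le\ \frac{\mathrm{OPT}}n-1\ \le\ \frac\zeta g+\frac\mu p.$$
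The choice of $p$ now gives (6).

*Cycle lengths.* Suppose all signs are $+1$. A candidate cycle inside a block has length divisible by $g$. Any other cycle, apart from a self-loop, enters a block at height 1 and leaves it at height $p$. Each link raises the height by at most one, so such a cycle has length at least $p>g$. $\blacksquare$

For part i) we also use the following theorem of Håstad.

**Lemma 6** ([15]). *Fix $\eta\in(0,1/4)$. Given linear equations over $\mathbb F_2$ with three variables each, it is NP-hard to distinguish the case where some assignment satisfies at least a fraction $1-\eta$ of them from the case where none satisfies more than $1/2+\eta$.*

**Proof of Theorem 3:** i) Take a system of equations from Lemma 6, and discard unused variables. Form a series connection of blocks, one for each variable. Each block consists of two parallel paths, for the values 0 and 1, whose arcs are specified as follows.

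For each equation, say in $\xi_1,\xi_2,\xi_3$, create one label for each of the four triples $\alpha\in\{0,1\}^3$ that violate it. This label has three arcs. The $i$-th lies on the path of $\xi_i$ for the value $1-\alpha_i$, and the three signs are $+1,+1,-1$. Each coordinate takes both values among the four triples, so every path receives an arc. The frequency is 3, and routes correspond to assignments.

For an assignment $\psi$, let $d_i=1$ if $\psi(\xi_i)\ne\alpha_i$, and $d_i=0$ otherwise. The label is neutral exactly when $d_1+d_2-d_3=0$, that is, when
$$d_1d_2d_3\in\{000,\ 101,\ 011\}.$$
If $\psi$ satisfies the equation, all four triples give patterns of odd weight, and none of the four labels is neutral. If $\psi$ violates it, they give the four patterns of even weight, and exactly three labels are neutral. Hence $\zeta(\mathcal N)$ is $3/4$ times the least fraction of violated equations.

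Apply Lemma 5 with $g=3$. The two cases of Lemma 6 give, respectively,
$$\frac{\mathrm{OPT}}n\le1+\frac\eta4+\delta\qquad\text{and}\qquad\frac{\mathrm{OPT}}n\ge\frac98-\frac\eta4-\delta.$$
For small enough constants $\eta$ and $\delta$, the quotient of these bounds exceeds $9/8-\varepsilon$.

ii) Fix $h$ with $9\ln(2h)/h\le\varepsilon/4$. Let $g_0\ge3$ bound the frequency in Lemma 3. This bound depends only on $h$. Give every arc of that network the sign $+1$. A label is then neutral exactly when it is absent, so $\zeta(\mathcal N)=1-\mathrm{val}(\mathcal N)$.

For $g\ge g_0$, apply Lemma 5 with $\delta=\varepsilon/(8g)$. The resulting instance has no cycle of length $2,\dots,g-1$. A satisfiable formula gives $\mathrm{OPT}/n\le1+\delta$. An unsatisfiable one gives
$$\frac{\mathrm{OPT}}n\ \ge\ 1+\frac{1-\varepsilon/4}{g}-\delta\ =\ 1+\frac{1-\varepsilon}{g}+5\delta\ >\ \Big(1+\frac{1-\varepsilon}{g}\Big)(1+\delta).$$
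The stated ratio would therefore decide 3-SAT. $\blacksquare$

## V. Conclusions

Unless P = NP, the best constant approximation ratio for minimum cost link insertion is exactly 2. This remains so with identical candidate costs, a single fixed input link and a generic rank deficiency of one. When an empty network is built from links of equal cost, the best ratio lies between $9/8$ and $3/2$ under the same assumption. It is $1+(1-o(1))/g$ when cycles of length $2,\dots,g-1$ are excluded.

Two questions remain open. One is the exact constant for Problem 2. The other is whether Problem 1 admits the ratio $2-\Omega(1/\log n)$, which would nearly match Theorem 1 ii).
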